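# Self-embedding in EDA: dimension-free accuracy bounds for convex quadratics with approximate intrinsic dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many large scale problems a few directions dominate the objective, but the others are not exactly irrelevant. We study the maximum likelihood Gaussian Estimation of Distribution Algorithm (EDA) on convex quadratics with any spectrum, in a dimension that may exceed the population size by any amount. The algorithm selects $\mu$ points, a fixed proportion of its population, and uses no elitism. Its initial standard deviation is at least a constant multiple of the distance to the optimum. Let $k_\gamma$ be the effective dimension of the problem at accuracy $\gamma$, and let $\ell$ be a logarithmic factor in $\mu$ and the relative accuracy. For large $\mu$, with any prescribed probability below one, the EDA reaches fitness gap $\gamma$ in $O(\mu^{1/3}\ell)$ generations if $1+k_\gamma\le c\mu^{2/3}/\ell$. It never samples a gap below $\gamma/800$ if $k_\gamma\ge\mu^{2/3}\ell^2$ and $\ell\le\mu^{1/25}$. For Hessian eigenvalues $j^{-\alpha}$ with $\alpha>1$, in dimension at least $\mu$, the best gap it ever samples is therefore $\mu^{-2\alpha/3}$ up to logarithms. At the same initial scale, and in the worst case over the optimum, no Gaussian random embedding improves this exponent.

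**Keywords:** Estimation of Distribution Algorithm, Intrinsic dimension, Random embedding, Population size.

## 1 Introduction

A function on $\mathbb R^D$ has intrinsic dimension $d_i$ if it depends on its argument only through a $d_i$-dimensional projection. If such a function has an optimiser, a random subspace of dimension $d\ge d_i$ contains one almost surely [21]. Sanyang and Kabán [15] built on this in REMEDA, which runs a Gaussian EDA inside the random subspace. Their reason for embedding was that fitting a covariance matrix in $\mathbb R^D$ appears to need a population that grows with $D$.

The problems that motivate this idea rarely have an exact intrinsic dimension. Their directions have influences of many sizes, and the number that matter depends on the accuracy sought. We ask what accuracy a given population can then achieve, and whether embedding improves it. We count directions with the effective dimension familiar from ridge regression [24].

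**Definition.** For a matrix $C\succeq0$ and a level $a>0$, let $k_a(C)=\operatorname{tr}C(C+aI)^{-1}$. The quadratic $f(x)=(x-x^*)^TH(x-x^*)$, with $H\succeq0$, searched from $\mathcal N(0,\sigma^2I)$, has **effective dimension** $k_\gamma=k_\gamma(\sigma^2H)$ at accuracy $\gamma$.

Always $k_\gamma\le d_i$, but $k_\gamma$ can be small when $d_i=D$. Put $\ell=\log\mu+\log_+(\sigma^2\operatorname{tr}H/\gamma)$. Assume that $\sigma/|x^*|$ and $\mu$ exceed suitable constants. For the non-elitist EDA run directly in $\mathbb R^D$ we prove that, with any prescribed probability below one,

$$1+k_\gamma\le c\,\mu^{2/3}/\ell\ \Longrightarrow\ \text{the fitness falls to }\gamma\text{ in }O(\mu^{1/3}\ell)\text{ generations},$$

$$k_\gamma\ge\mu^{2/3}\ell^2,\ \ \ell\le\mu^{1/25}\ \Longrightarrow\ \text{no sample ever has fitness below }\gamma/800 .$$

Both statements hold for each individual spectrum, and neither involves $D$. In particular they apply when $\mu\ll D$ and every fitted covariance is singular.

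The mechanism is that the EDA performs its own random embeddings. Each refit projects the model onto a sample, and after $t$ generations only about $\mu/t$ directions keep appreciable variance. Selection needs about $\sqrt k$ generations to contract $k$ directions. These effects meet at $k\approx\mu^{2/3}$.

Section 2 proves the two bounds and extends them to REMEDA. Section 3 reviews earlier work, and Section 4 derives scaling laws.

## 2 Self-embedding in EDA

### 2.1 The algorithm

**Algorithm 1** Gaussian EDA with population size $N$ and $\mu$ selected points

```
Inputs: N, mu, m_0, C_0
For t = 0, 1, 2, ...
  (1) Sample N independent points from N(m_t, C_t)
  (2) Select the mu points with the smallest values of f
  (3) m_{t+1} <- mean of the selected points
  (4) C_{t+1} <- covariance of the selected points (divisor mu)
```

This is the loop of [15], with two changes: the first population is Gaussian rather than uniform, and the best point is not re-inserted. A singular $C_t$ is allowed. We fix $\tau\in(0,1/2]$ and assume $\tau\le\mu/N\le1-\tau$.

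**Lemma 1.** *Let $f=g\circ A$ with $A$ affine. The image under $A$ of a run on $f$ is a run on $g$, started from the image of the initial Gaussian.*

*Proof.* Gaussian sampling, ranking, the sample mean and the sample covariance all commute with $A$. ∎

Thus on a function with exact intrinsic dimension, the EDA in $\mathbb R^D$ already behaves exactly like the idealised $d_i$-dimensional EDA that [15] uses as a benchmark.

For quadratics we take $A(x)=H^{1/2}(x-x^*)$. **From now on $f(x)=|x|^2$**, $m_0$ is arbitrary and $C_0\succeq0$ is nonzero. We write $C+a$ for $C+aI$, and

$$\theta=\operatorname{tr}C,\qquad \varphi=\|C\|_F,\qquad F=|m|^2+\theta,\qquad U_a(m,C)=m^T(C+a)^{-1}m .$$

For $t\ge1$, $F_t$ is the average fitness of the points last selected. Given $\gamma>0$, let

$$\ell=\log\mu+\log_+(\theta_0/\gamma).$$

The start $\mathcal N(0,\sigma^2I)$ of Section 1 becomes $C_0=\sigma^2H$, and it satisfies $U_a(m_0,C_0)\le|x^*|^2/\sigma^2$ for every $a$.

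The letters $c,K$ and the symbol $O(\cdot)$ denote constants that depend only on $\tau$. The constants $\delta,c_1,K_1$, and the meaning of "large $\mu$", may also depend on a failure probability $\eta$. We take $\mu$ large throughout, and $o(1)$ refers to $\mu\to\infty$.

### 2.2 One generation

Let $(m,C)$ be the current model and $(m',C')$ the next. Condition on the past and on the $(\mu+1)$-th smallest fitness $q$. The selected points are then independent copies of $x=m+C^{1/2}z$, where $z$ is a standard Gaussian vector conditioned on the convex set $\{f(x)<q\}$. In this subsection, $\mathbb E$ and the norms $\|\cdot\|_j$ of random variables refer to this conditional law.

Let $\Sigma=\operatorname{Cov}z$, and let $\bar m$ and $\bar C=C^{1/2}\Sigma C^{1/2}$ be the mean and covariance of $x$. Conditioning a standard Gaussian on a convex set gives $\Sigma\preceq I$ [4]. Hence

$$\mathbb E\,C'=(1-1/\mu)\bar C\preceq(1-1/\mu)C. \tag{1}$$

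Since $k_a$ is concave and monotone, $k_a(C_t)$ is a supermartingale. So is $F_t$, because selection lowers the expected fitness.

Let $p$ be the Gaussian probability of $\{f<q\}$. Call the generation *regular* if $\tau/2\le p\le1-\tau/2$. As $p$ is a uniform order statistic, this fails with probability at most $2e^{-c\mu}$. In a regular generation the density of $z$ is at most $2/\tau$ times the Gaussian density. Therefore $z$ is subgaussian, and

$$|\mathbb Ez|\le K,\qquad \|I-\Sigma\|_F\le K,\qquad \Sigma\succeq cI. \tag{2}$$

The first two bounds follow from Cauchy–Schwarz applied to linear and quadratic forms in $z$. The third holds because all one-dimensional marginal densities are bounded.

**Lemma 2 (selection).** *Consider a regular generation, in an eigenbasis of $C$ with eigenvalues $\lambda_j$. There are numbers $0\le\psi_j\le K\lambda_j/\varphi$, with $\psi_j\le1$, for which the following hold for every $a>0$. Put $\Delta_a=\sum_j\psi_jm_j^2/(\lambda_j+a)$.*

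*(a) $\bar m_j=(1-\psi_j)m_j$.*

*(b) $\mathbb EF'\le F-c\varphi$.*

*(c) If $U_a(m,C)\le c$, then $U_a(\bar m,\bar C)\le U_a(m,C)-\Delta_a/2$.*

*(d) $0\le k_a(C)-k_a(\bar C)\le K\sqrt{k_a(C)}$.*

*Proof.* Let $G$ be the distribution function of $f$ under $\mathcal N(m,C)$, and let $s\ge\varphi$ be its standard deviation. By Prékopa's theorem $G(\rho^2)$ is log-concave in $\rho\ge0$, so $G$ is log-concave.

Define $q_\pm$ by $G(q_-)=p/2$ and $G(q_+)=(1+p)/2$. The Carbery–Wright inequality [5] says that a quadratic in Gaussian variables, with standard deviation $s$, falls in an interval of length $u$ with probability at most $K\sqrt{u/s}$. Hence $q-q_-\ge cs$. Chebyshev's inequality gives $q_+-q\le Ks$.

The slack $S=q-f(x)$ of a selected point satisfies $\mathbb P(S\ge u)=G(q-u)/G(q)$. Compare slopes of $\log G$ with its chords over $[q_-,q]$ and $[q,q_+]$. For all $u>0$ this gives

$$\mathbb P(S<u)\le Ku/s,\qquad \mathbb P(S\ge u)\le e^{-cu/s},\qquad \mathbb P(S\ge cs)\ge1/2. \tag{3}$$

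Since $F-\mathbb EF'\ge(1-p)\,\mathbb ES$, part (b) follows.

Let $\chi,\chi'$ be independent $\chi^2_2$ variables, independent of $S$, and put

$$\psi(\lambda)=\mathbb P(S\le\lambda\chi)=\mathbb Ee^{-S/(2\lambda)},\qquad g(\lambda,\lambda')=\mathbb P(\lambda\chi+\lambda'\chi'<S),\qquad \psi_j=\psi(\lambda_j),$$

with $\psi(0)=0$. By (3), $\psi(\lambda)\le K\lambda/s$ for all $\lambda$, and $c\lambda/s\le\psi(\lambda)\le1-c$ for $\lambda\le s$. All the $\lambda_j$ are at most $s$.

Tilting $\mathcal N(m,C)$ by $e^{-uf}$ divides both $m_j$ and $\lambda_j$ by $1+2u\lambda_j$. Also $(1+2u\lambda_j)^{-1}$ is the Laplace transform of $\lambda_j\chi$. Uniqueness of Laplace transforms therefore gives (a), and

$$\mathbb E\,x_ix_j=\mathbf 1_{i=j}\,\lambda_i(1-\psi_i)+m_im_j\,g(\lambda_i,\lambda_j).$$

So $\bar C_{ij}=\mathbf 1_{i=j}\lambda_i(1-\psi_i)+m_im_j\Gamma_{ij}$, where $\Gamma_{ij}=g(\lambda_i,\lambda_j)-(1-\psi_i)(1-\psi_j)$. For $\lambda_i<\lambda_j$, partial fractions in the Laplace transform yield

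$$\Gamma_{ij}=(1-\psi_j)\psi_i-\lambda_i\,\frac{\psi_j-\psi_i}{\lambda_j-\lambda_i}.$$

The inequality $ue^{-u}\le e^{-u/2}$ gives $0\le\psi'(\lambda)\le\psi(2\lambda)/\lambda\le K/s$. Thus $|\Gamma_{ij}|\le K\lambda_i/s\le K\sqrt{\psi_i\psi_j}$, and by continuity this also holds when $\lambda_i=\lambda_j$.

By Cauchy–Schwarz, for every vector $v$,

$$\Big|\sum_{i,j}v_iv_jm_im_j\Gamma_{ij}\Big|\le\kappa\sum_jv_j^2\psi_j(\lambda_j+a),\qquad \kappa=KU_a(m,C).$$

Hence $\bar C+a\succeq\operatorname{diag}\big((\lambda_j+a)(1-(1+\kappa)\psi_j)\big)$. If $\kappa\le(1-\psi_j)/2$, then

$$(1-\psi_j)^2\le(1-\psi_j/2)\big(1-(1+\kappa)\psi_j\big).$$

Together with (a), this proves (c).

For (d), use the concavity of $k_a$, the bound $a(\bar C+a)^{-2}\preceq K(C+a)^{-1}$, and (2):

$$k_a(C)-k_a(\bar C)\le\operatorname{tr}\big[a(\bar C+a)^{-2}(C-\bar C)\big]\le K\|C(C+a)^{-1}\|_F\,\|I-\Sigma\|_F\le K\sqrt{k_a(C)}.\qquad∎$$

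We next use a dimension-free covariance bound [13, Theorem 9]. Take $\mu$ independent copies of a centred vector $y$ with covariance $P\preceq I$. Suppose that $\langle y,v\rangle$ has subgaussian norm at most $K\sqrt{v^TPv}$ for all $v$. If $u\ge1$ and $\operatorname{tr}P+u\le\mu$, then with probability at least $1-e^{-u}$,

$$\Big\|\frac1\mu\sum_iy_iy_i^T-P\Big\|\le K\sqrt{(\operatorname{tr}P+u)/\mu}. \tag{4}$$

**Lemma 3 (refitting).** *In a regular generation, fix $a>0$ and put*

$$P=\bar C(\bar C+a)^{-1},\qquad n=\operatorname{tr}P,\qquad \omega=\bar m^TP(\bar C+a)^{-1}\bar m,\qquad \varepsilon=\mu^{-1/8}.$$

*Suppose $n\le\mu^{3/4}$. There are random variables $L,L'$ and $Q,Q'\ge0$ such that, except with probability $K\mu^{-2}$,*

$$U_a(m',C')=U_a(\bar m,\bar C)+L+(1+O(\varepsilon))Q,\qquad k_a(C')=n+L'-(1+O(\varepsilon))Q'. \tag{5}$$

*They satisfy $\mathbb EL=\omega/\mu$ and*

$$\|L\|_2\le\frac{K(1+\omega)}{\sqrt\mu},\qquad \|L'\|_2\le K\sqrt{\frac n\mu},\qquad \|Q\|_2\le\frac{Kn(1+\omega)}\mu,\qquad \|Q'\|_2\le\frac{Kn^2}\mu .$$

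*If also $n\ge\mu^{1/4}$, then*

$$\mathbb EQ=(1+O(\varepsilon))\frac n\mu(1+\omega),\qquad \mathbb EQ'=(1+O(\varepsilon))\frac n\mu\operatorname{tr}(P-P^2). \tag{6}$$

*Proof.* Put $A=\bar C+a$ and $b=A^{-1/2}\bar m$, so that $\omega=b^TPb$. For the selected points let $y_i=A^{-1/2}(x_i-\bar m)$, with average $\bar y$, and let

$$\xi=\frac1\mu\sum_iy_iy_i^T-P-\bar y\bar y^T .$$

Then $C'+a=A^{1/2}(I+\xi)A^{1/2}$ and $m'=A^{1/2}(b+\bar y)$. Writing $b+\bar y=(I+\xi)b+(\bar y-\xi b)$ and using $aA^{-1}=I-P$, we get

$$U_a(m',C')=|b|^2+2\langle b,\bar y\rangle-b^T\xi b+(\bar y-\xi b)^T(I+\xi)^{-1}(\bar y-\xi b),$$

$$k_a(C')=n+\operatorname{tr}[(I-P)\xi]-\operatorname{tr}[(I-P)\xi^2(I+\xi)^{-1}].$$

Define

$$L=2\langle b,\bar y\rangle-b^T\xi b,\quad Q=|\bar y-\xi b|^2,\quad L'=\operatorname{tr}[(I-P)\xi],\quad Q'=\operatorname{tr}[(I-P)\xi^2].$$

Then (5) holds whenever $\|\xi\|\le K\varepsilon$.

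We have $y=J(z-\mathbb Ez)$ with $JJ^T\preceq KP$, by (2). Comparison with the Gaussian density shows that $\langle y,v\rangle$ has subgaussian norm at most $K\sqrt{v^TPv}$. It also shows that every fixed moment norm of $|y|$ is $O(\sqrt n)$, and that $\operatorname{Var}(y^TWy)\le Kn$ for $0\preceq W\preceq I$.

Averaging $\mu$ independent centred vectors multiplies each fixed moment norm of order at least two by $O(\mu^{-1/2})$ (Marcinkiewicz–Zygmund). This gives the bounds on $L$ and $L'$, and $\mathbb E\xi=-P/\mu$ gives $\mathbb EL$. The 32nd moment shows that $|\bar y|^2\le\varepsilon$ except with probability $K\mu^{-2}$. With (4) for $u=\mu^{3/4}$, this bounds $\|\xi\|$ as required.

Finally, let $u\in\{0,1\}$ and let $v$ be any vector. Then $u\bar y-\xi v$ is the average of the centred vectors $\zeta_i=y_i(u-\langle y_i,v\rangle)+Pv$, plus $\bar y\langle\bar y,v\rangle$. The last term has $L^4$ norm at most $K\sqrt{n\,v^TPv}/\mu$. Moreover $\|\zeta\|_4^2\le Kn(u+v^TPv)$, and the variance bound for $|y|^2$ gives

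$$\mathbb E|\zeta|^2=\mathbb E\big[|y|^2(u-\langle y,v\rangle)^2\big]-|Pv|^2=(n+O(\sqrt n))(u+v^TPv).$$

Taking $u=1$ and $v=b$ gives the claims for $Q$. Taking $u=0$, and summing over eigenvectors $v$ of $P$ with weights $1-v^TPv$, gives those for $Q'$. ∎

Call a generation *good* if it is regular and (5) holds at the levels in use. While $n\le\mu^{3/4}$, the first $\mu$ generations are all good except with probability $K/\mu$.

Below, each increment of a sum is multiplied by the indicator that the hypotheses of Lemmas 2 and 3 hold in that generation. These indicators are known once $q$ is known, so centred increments remain martingale differences.

### 2.3 Many generations

The next lemma describes the self-embedding: the variance concentrates on $O(\mu\ell/t)$ directions, whatever $D$ is.

**Lemma 4.** *With probability at least $1-1/\mu$, for all $1\le t\le\mu$,*

$$\theta_t\le3\sqrt{\mu\ell/t}\;\varphi_t+\gamma/\mu. \tag{7}$$

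*The same holds with any larger number in place of $\ell$.*

*Proof.* Let $j<\mu$. A principal $j\times j$ minor of $C'$ is the determinant of the empirical second moment matrix of the corresponding coordinates, augmented by the constant 1. By Cauchy–Binet, its expectation is $\prod_{i=1}^j(1-i/\mu)$ times the same minor of $\bar C$, as in [20]. For $j\ge\mu$ the minors of $C'$ vanish.

Let $e_j(C)$ be the sum of these minors. As $\bar C\preceq C$ and $e_j(C_0)\le\theta_0^j$, we obtain

$$\mathbb E\,e_j(C_t)\le\theta_0^j\,e^{-tj^2/(2\mu)} .$$

The $j$-th largest eigenvalue of $C_t$ is at most $e_j(C_t)^{1/j}$. Take $j=\lceil8\mu\ell/t\rceil\le9\mu\ell/t$. By Markov's inequality this eigenvalue exceeds $\gamma/\mu^2$ with probability at most $e^{-2\ell j}\le\mu^{-2}$.

Otherwise, the first $j$ eigenvalues sum to at most $\sqrt j\,\varphi_t$. The rest sum to at most $\gamma/\mu$, because the rank is below $\mu$. A union bound over $t$ completes the proof. ∎

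**Lemma 5.** *For each small $\eta>0$, the following holds for all sufficiently small $\delta>0$. Suppose that*

$$U_a(m_0,C_0)\le\delta,\qquad T(1+k_a(C_0))\le\delta\mu,\qquad k_a(C_0)\le\delta\mu^{3/4}.$$

*Then with probability at least $1-\eta$, we have $U_a(m_t,C_t)\le\eta$ for all $t\le T$, and $\sum_{t<T}\Delta_{a,t}\le\eta$.*

*Proof.* By the maximal inequality, $k_a(C_t)\le\mu^{3/4}$ for all $t$, except with probability $\delta$. Write $U_t=U_a(m_t,C_t)$. In a good generation with $U_t\le\eta$ we have $\omega\le1$, and Lemmas 2(c) and 3 give

$$U_{t+1}\le U_t-\Delta_{a,t}/2+(L_t-\mathbb EL_t)+(\mathbb EL_t+2Q_t).$$

The terms $L_t-\mathbb EL_t$ are martingale differences with total variance at most $KT/\mu\le K\delta$. The last terms are nonnegative. Since $k_a(C_t)$ is a supermartingale, their total expectation is at most $KT(1+k_a(C_0))/\mu\le K\delta$.

By the inequalities of Doob and Markov, both kinds of partial sums stay below $\eta/8$, except with probability $K\delta/\eta^2$. Induction then gives $U_t+\frac12\sum_{t'<t}\Delta_{a,t'}\le\delta+\eta/4\le\eta/2$. ∎

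**Lemma 6.** *(a) Let $k=k_a(C_0)\le\mu^{3/4}/2$ and $T\le\delta\min(\sqrt k,\mu/k)$, where $\delta\le1$. With probability at least $1-K\delta-K/\mu$, we have $k_a(C_t)\ge k/2$ for all $t\le T$.*

*(b) If $k_a(C)\ge K$ and $x\sim\mathcal N(m,C)$, then $|x|^2\ge\frac a4\big(U_a(m,C)+k_a(C)\big)$ except with probability $e^{-ck_a(C)}$.*

*Proof.* (a) Stop when $k_a(C_t)$ leaves $[k/2,2k]$. By Lemmas 2(d) and 3, the absolute changes over good generations have expected sum at most $KT(\sqrt k+k^2/\mu)\le K\delta k$. Apply Markov's inequality.

(b) The vector $Y=\sqrt a\,(C+a)^{-1/2}x$ satisfies $|Y|\le|x|$ and $\mathbb E|Y|^2=a(U_a+k_a)$. Its norm is a $\sqrt a$-Lipschitz function of a standard Gaussian vector, so Gaussian concentration applies. ∎

### 2.4 The accuracy that is reached

**Theorem 1.** *For every $\eta\in(0,1)$ there are $\delta,c_1>0$ such that the following holds for large $\mu$, in every dimension. Suppose that*

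$$U_\gamma(m_0,C_0)\le\delta\qquad\text{and}\qquad 1+k_\gamma(C_0)\le c_1\mu^{2/3}/\ell .$$

*Then with probability at least $1-\eta$, the average fitness of the selected points satisfies $F_t\le\gamma$ for all $t\ge T=\lceil K\mu^{1/3}\ell\rceil$.*

*Proof.* It suffices to treat small $\eta$ and to prove a failure probability $O(\eta)$. For small $c_1$, Lemma 5 applies with $a=\gamma$, and $T\le\mu$.

Let $\rho$ be the first $t\ge T/2$ at which $F_t\le3\eta\gamma$, or $U_\gamma(m_t,C_t)>\eta$, or (7) fails. For $T/2\le t<\rho$ we have $|m_t|^2\le\eta(\theta_t+\gamma)$, and hence $\theta_t\ge F_t/3\ge2\gamma/\mu$. By (7), $\varphi_t\ge cF_t\sqrt{T/(\mu\ell)}$. A generation is regular with probability at least $1/2$, so Lemma 2(b) gives

$$\mathbb E[F_{t+1}\mid\text{past}]\le\big(1-c\sqrt{T/(\mu\ell)}\big)F_t .$$

Since $F_0\le3\gamma e^\ell$, Markov's inequality yields

$$\mathbb P(\rho>T)\le\eta^{-1}\exp\big(\ell-cT^{3/2}/\sqrt{\mu\ell}\big).$$

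This is at most $\eta$ if the constant in $T$ and $\mu$ are large enough.

By Lemmas 4 and 5, with probability $1-O(\eta)$ we therefore have $\rho\le T$ and $F_\rho\le3\eta\gamma$. The nonnegative supermartingale $F_t$ later exceeds $\gamma$ with probability at most $3\eta$. ∎

### 2.5 The accuracy that is never reached

**Theorem 2.** *For every $\eta\in(0,1)$ there is $\delta>0$ such that the following holds for large $\mu$, in every dimension. Suppose that*

$$U_\gamma(m_0,C_0)\le\delta,\qquad k_\gamma(C_0)\ge\mu^{2/3}\ell^2,\qquad \ell\le\mu^{1/25}.$$

*Then with probability at least $1-\eta$, every point sampled in every generation has $f\ge\gamma/800$.*

This includes a start centred exactly at the optimum. The proof follows a level $\gamma_t$ that descends at the speed at which refitting destroys variance. Sampling error in the mean accumulates below this level, where selection cannot remove it.

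*Proof.* Again it suffices to treat small $\eta$ and to prove a failure probability $O(\eta)$. Put

$$r=\mu^{2/3}\ell^2=o(\mu^{3/4}),\qquad T=\lceil10\mu\log\mu/r\rceil .$$

Increase $\gamma$ until $k_\gamma(C_0)=r$, keeping the number $\ell$ fixed. This preserves the bound on $U_\gamma$, and Lemma 4 still applies. Note that $T^3/\mu=O(\ell^{-3})$.

*Step 1: a fixed higher level.* Choose $a\ge\gamma$ with $k_a(C_0)=k:=\delta\mu/(2T)$. Lemmas 5 and 6(a) apply at this level. With probability $1-O(\eta)$ they give $\sum_{t<T}\Delta_{a,t}\le\eta$, and $\theta_t\ge a\,k_a(C_t)\ge ak/2$ for $t\le T$. By (7), $\varphi_t\ge c\,ak\sqrt{t/(\mu\ell)}$ for $1\le t\le T$. Hence

$$\sum_{t<T}\Delta_{a,t}\le\eta,\qquad \sum_{t=1}^T\frac a{\varphi_t}\le\frac K\delta\sqrt{\frac{\ell T^3}\mu}=o(1). \tag{8}$$

*Step 2: a moving level.* Put $\gamma_0=\gamma$. As long as $n_t\in[r/2,2r]$, define

$$n_t=k_{\gamma_t}(C_t),\qquad h_t=n_t/\mu,\qquad \gamma_{t+1}=(1-h_t)\gamma_t .$$

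Apply Lemma 3 at level $\gamma_{t+1}$, with its notation $P,n,\omega$. For $\lambda\ge0$ and $\pi=\lambda/(\lambda+\gamma_{t+1})$,

$$\frac\lambda{\lambda+\gamma_{t+1}}-\frac\lambda{\lambda+\gamma_t}=(1+O(\varepsilon))\,h_t\,\pi(1-\pi). \tag{9}$$

Summing over the eigenvalues of $\bar C$ and using Lemma 2(d) gives

$$n=n_t+O(\sqrt r)+(1+O(\varepsilon))\,h_t\operatorname{tr}(P-P^2).$$

In particular $n/\mu=(1+O(\varepsilon))h_t$. By (6), the last term of this display cancels $\mathbb EQ'$ up to $O(\varepsilon h_tr)$. In a good generation, therefore,

$$n_{t+1}-n_t=-(Q'-\mathbb EQ')+O\big(\sqrt r+\varepsilon h_tr+|L'|+\varepsilon Q'\big).$$

Over $T$ generations, the martingale part has variance at most $KTr^4/\mu^2=o(r^2)$. The other terms have expected sum at most $KT(\sqrt r+\varepsilon r^2/\mu)=o(r)$. Thus, with probability $1-o(1)$,

$$r/2\le n_t\le2r\ \text{ for all }t\le T,\qquad\text{and so}\qquad\gamma_T\le\gamma\mu^{-5}. \tag{10}$$

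*Step 3: the error below the moving level.* Put

$$V_t=\gamma_t\,U_{\gamma_t}(m_t,C_t),\qquad \bar V_t=\gamma_t\,U_{\gamma_t}(\bar m,\bar C).$$

From Lemma 2(a) and $cC_t\preceq\bar C\preceq C_t$ we get $\bar V_t\le KV_t$ and

$$\bar V_t\ge V_t-2\sum_j\psi_jm_j^2\,\frac{\gamma_t}{\lambda_j+\gamma_t}\ge V_t-4\gamma\Delta_{a,t}-K\frac a{\varphi_t}V_t. \tag{11}$$

In the last step, for $\lambda_j\ge a$ we used $\gamma_t/(\lambda_j+\gamma_t)\le2\gamma/(\lambda_j+a)$. For $\lambda_j<a$ we used $\psi_j\le Ka/\varphi_t$.

By (9), lowering the level gives

$$\gamma_{t+1}U_{\gamma_{t+1}}(\bar m,\bar C)=\bar V_t-(1+O(\varepsilon))\,h_t\gamma_{t+1}\omega .$$

By (5) and (6), refitting adds $(1+O(\varepsilon))h_t\gamma_{t+1}(1+\omega)$, a nonnegative term $\gamma_{t+1}\mathbb EL$, and a fluctuation. The terms in $\omega$ cancel to first order, and $\gamma_{t+1}\omega\le\bar V_t\le KV_t$. So in a good generation,

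$$V_{t+1}\ge\bar V_t+\tfrac12h_t\gamma_{t+1}-K\varepsilon h_tV_t+M_t. \tag{12}$$

Here $M_t=\gamma_{t+1}\big[L-\mathbb EL+(1-K\varepsilon)(Q-\mathbb EQ)\big]$ is a martingale difference. As $h_t\ge\mu^{-1/2}$, its conditional $L^2$ norm is at most $Kh_tZ_t$, where $Z_t=\gamma+V_t$.

Combining (11) and (12) gives $Z_{t+1}\ge Z_t(1+X_t)$, with

$$X_t=\frac{h_t\gamma_{t+1}}{2Z_t}-4\Delta_{a,t}-K\frac a{\varphi_t}-K\varepsilon h_t+\frac{M_t}{Z_t}.$$

Both $\sum_{t<T}\varepsilon h_t$ and $\sum_{t<T}h_t^2$ are $o(1)$. Hence, with probability $1-o(1)$, all partial sums of $M_t/Z_t$ are $o(1)$, and so is $\sum(M_t/Z_t)^2$. With (8), this gives $\sum_{1\le t<T}X_t^2\le K\eta^2+o(1)$.

Now use $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. For small $\eta$, and all $1\le t'\le t\le T$,

$$\log\frac{Z_t}{Z_{t'}}\ge\sum_{j=t'}^{t-1}\frac{h_j\gamma_{j+1}}{2Z_j}-\frac1{200}. \tag{13}$$

Let $t_1=\lfloor\mu/(8r)\rfloor$, so that $\gamma_j\ge3\gamma/4$ for $j\le t_1$. There are two cases.

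- If $V_j\le\gamma$ for all $1\le j\le t_1$, the terms with $1\le j<t_1$ in (13) sum to at least $\frac\mu{9r}\cdot\frac{3r}{32\mu}>\frac1{100}$. Take $t'=1$ and use $Z_1\ge\gamma$.
- Otherwise $Z_{t'}>2\gamma$ for some $1\le t'\le t_1$. Take that $t'$.

In both cases (13) gives

$$V_t\ge\gamma/200\qquad\text{for }t_1\le t\le T. \tag{14}$$

*Step 4: the samples.* For $t<t_1$ we have $\gamma_tn_t\ge\gamma$. With (14), this gives $V_t+\gamma_tn_t\ge\gamma/200$ for all $t\le T$. By Lemma 6(b) and a union bound, all samples up to generation $T$ have $f\ge\gamma/800$, except with probability $N(T+1)e^{-cr}=o(1)$.

For later generations, condition on the model at time $T$ and put $w=\gamma_T(C_T+\gamma_T)^{-1}m_T$. Then

$$\langle w,m_T\rangle=V_T,\qquad |w|^2\le V_T,\qquad w^TC_Tw\le\gamma_TV_T .$$

Let $Y_t$ be the largest value of $|\langle w,x-m_t\rangle|$ among the samples $x$ of generation $t$. Each new mean is an average of samples, so every later sample satisfies $|\langle w,x-m_T\rangle|\le\sum_{t\ge T}Y_t$. By (1), (10) and (14),

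$$\mathbb E\sum_{t\ge T}Y_t\le\sum_{j\ge0}\sqrt{N(1-1/\mu)^j\gamma_TV_T}\le2\mu\sqrt{N\gamma_TV_T}\le KV_T/\mu .$$

So with probability $1-K/\mu$, every later sample has $\langle w,x\rangle\ge V_T/2$. It therefore has $|x|^2\ge V_T/4\ge\gamma/800$. ∎

### 2.6 The effect of a random embedding

REMEDA optimises $y\mapsto f(Ry)$, where $R$ is a $D\times d$ standard Gaussian matrix. We start it from $\mathcal N(0,\sigma^2I_d/d)$. On average over $R$, its samples then have covariance $\sigma^2I_D$, like those of the plain EDA. In the next theorem $H$, $x^*$, $k_\gamma$ and $\ell$ are as in Section 1.

**Theorem 3.** *For every $\eta\in(0,1)$ there are $\delta,c_1,K_1>0$ such that, for large $\mu$, each statement below holds with probability at least $1-\eta$ over $R$ and the run.*

*(a) Let $|x^*|^2\le\delta\sigma^2$, $1+k_\gamma\le c_1\mu^{2/3}/\ell$ and $d\ge K_1(1+k_\gamma)$. Then REMEDA has $F_t\le\gamma$ for all $t\ge K_1\mu^{1/3}\ell$.*

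*(b) Let $k_\gamma\ge K_1\mu^{2/3}\ell^2$, $\ell\le\mu^{1/30}$ and $\gamma\le\sigma^2\|H\|$. Let $x^*$ be a leading eigenvector of $H$ with $|x^*|^2=\delta\sigma^2$. Then, whichever $d\ge1$ is used, every point that REMEDA samples has $f\ge c_1\gamma$.*

*Proof.* By Lemma 1, REMEDA is Algorithm 1 with $C_0=\sigma^2H$ replaced by $C^R=\frac1d\sum_{i=1}^dw_iw_i^T$, where the $w_i\sim\mathcal N(0,C_0)$ are independent. Each estimate below fails with probability at most $\eta$, which suffices after rescaling $\eta$.

By Markov's inequality $\operatorname{tr}C^R\le\theta_0/\eta$, so $\ell$ at most doubles. Suppose that $d$ is a large enough multiple of $1+k_a(C_0)$. Then (4), applied to the vectors $(C_0+a)^{-1/2}w_i$, gives

$$\tfrac12(C_0+a)\preceq C^R+a\preceq\tfrac32(C_0+a).$$

By Chebyshev's inequality, $\operatorname{tr}C^R(C_0+a)^{-1}$ is within a factor two of $k_a(C_0)$. Hence

$$U_a(m_0,C^R)\le2\delta,\qquad \tfrac13k_a(C_0)\le k_a(C^R)\le4k_a(C_0).$$

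Taking $a=\gamma$ and applying Theorem 1 proves (a).

For (b), choose $a\ge\gamma$ with $k_a(C_0)=12\mu^{2/3}\ell^2$. If $d$ is large enough for the preceding estimates, Theorem 2 at level $a$ proves the claim.

Otherwise, for large $K_1$, $k_\gamma$ is a large multiple of $d$, and we show that the subspace contains no good point. Let $\kappa_1\ge\kappa_2\ge\dots$ be the eigenvalues of $\sigma^2H$, and let $g_j$ be the rows of $R$ in that eigenbasis. Then

$$f(\sigma Ry)=\kappa_1\big(\langle g_1,y\rangle-\sqrt\delta\big)^2+\sum_{j\ge2}\kappa_j\langle g_j,y\rangle^2 .$$

We have $\kappa_j\ge\gamma\kappa_j/(\kappa_j+\gamma)$. The weights $\kappa_j/(\kappa_j+\gamma)$ with $j\ge2$ are at most 1 and sum to at least $k_\gamma-1$. Bernstein's inequality and a net of the unit sphere of $\mathbb R^d$ therefore bound the sum below by $\gamma k_\gamma|y|^2/4$, for all $y$ at once. Also $|g_1|^2\le d/\eta$.

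If $|\langle g_1,y\rangle|\le\sqrt\delta/2$, the first term is at least $\gamma\delta/4$. If not, then $|y|^2\ge\delta\eta/(4d)$, and the sum is at least $\gamma\delta\eta/16$. ∎

## 3 Related Work

The theory of random embeddings has mostly asked whether the subspace contains a good point. This includes Wang et al. [21], the search box bound of Sanyang and Kabán [15], its exact distributional form in [7], and the integral geometric bounds in [6]. Qian, Hu and Yu [14] treat approximate intrinsic dimension by drawing embeddings in sequence. These results do not bound what a finite EDA population finds in the subspace. Random projections have also been used to regularise the EDA covariance [11]. Yue et al. [22] obtain rates governed by the Hessian spectrum for methods that estimate gradients.

Variance collapse in Gaussian EDAs was modelled by González, Lozano and Larrañaga [10]. Kimura and Akimoto [12] study a smoothed full covariance update on quadratics with an infinite population. They prove that the covariance vanishes, and that the mean converges under assumptions on the learning rate and the evolving condition number. Zhang, Qian and Yu [23] explain a stall of the elitist variant through a moment closure. Beh, Morio and Simatos [2] find a phase transition for the importance sampling covariance estimates used in cross-entropy schemes.

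For discrete EDAs, the loss of diversity caused by finite populations is well quantified [9, 16, 18]. For continuous ones, the AMaLGaM population guideline $17+3D^{1.5}$ [3] was obtained empirically, for an algorithm with additional mechanisms. Its exponent agrees with ours, with $k_\gamma$ in the role of $D$. We know of no earlier dimension-free bound, upper or lower, on the accuracy of the finite population algorithm.

Several of our tools have precedents. Moments under elliptical truncation go back to Tallis [19]; see also [1]. The determinant identity in Lemma 4 is classical [20]. The view of a random sketch as a change of ridge level appears in [8]. Following a resolvent along a moving level is the method of characteristics from random matrix theory [17]. What we add is the analysis of repeated sketching under selection.

## 4 Scaling laws

This section contains consequences of the theorems rather than experiments.

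### 4.1 Test spectra and performance measures

We start the plain EDA from $\mathcal N(0,I)$ with $|x^*|^2\le\delta$, and let $f_{\rm best}$ be the infimum of the fitness over all its samples. We consider two families of Hessians.

- **Few strong directions.** There are $k\le c_1\mu^{2/3}/\log\mu$ eigenvalues of size at most 1. The remaining ones sum to $\varrho\in[\mu^{-b},1]$, and each is at most $\varrho/\mu$. Here $b$ is fixed.
- **Power law.** The eigenvalues are $j^{-\alpha}$ for $1\le j\le D$. Here $\alpha>1$ is fixed and $D\ge\mu$.

In this section the constants may also depend on $b$ or $\alpha$.

### 4.2 Results and Discussion

**Corollary 1.** *For large $\mu$, with probability at least $1-\eta$, the following bounds hold.*

| Spectrum | $f_{\rm best}$ is at least | $f_{\rm best}$ is at most |
|---|---|---|
| Few strong directions | $c_1\,\varrho\,\mu^{-2/3}(\log\mu)^{-2}$ | $K_1\,\varrho\,\mu^{-2/3}\log\mu$ |
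| Power law | $c_1\,\mu^{-2\alpha/3}(\log\mu)^{-2\alpha}$ | $K_1\,\mu^{-2\alpha/3}(\log\mu)^{\alpha}$ |

*Proof.* In the first family, $\varrho/(2\gamma)\le k_\gamma\le k+\varrho/\gamma$ for $\gamma\ge\varrho/\mu$. In the second, $k_\gamma$ is within constant factors of $\gamma^{-1/\alpha}$ for $D^{-\alpha}\le\gamma\le1$. At the levels in the table, $\ell$ is within a constant factor of $\log\mu$. Apply Theorems 1 and 2. ∎

The weak directions in the first family enter only through their total $\varrho$, however many there are.

For the power law, Theorem 3 shows that REMEDA attains the same exponent once $d\ge\mu^{2/3}$. It also shows that no $d$ gives a better exponent for all optima. At a common initial scale, the embedding can thus save arithmetic, but it does not improve the worst-case order of accuracy beyond logarithms.

### 4.3 Scalability

**Corollary 2.** *Consider the power law with a large budget of $B$ evaluations and $D\ge B$. With a suitable population size, the EDA samples a fitness of at most $K_1B^{-\alpha/2}(\log B)^{3\alpha/2}$ within the budget. For each $\mu$ above a constant, it samples no fitness below $c_1B^{-\alpha/2}(\log B)^{-4\alpha}$ within the budget. Each statement holds with probability at least $1-\eta$.*

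*Proof.* For the upper bound, take $N=2\mu$ with $\mu$ a small multiple of $(B/\log B)^{3/4}$. Theorem 1 then uses $O(\mu^{4/3}\log\mu)\le B$ evaluations.

If $\mu\le B^{3/4}\log^3B$, the lower bound follows from Corollary 1. Otherwise the budget covers at most $B^{1/4}/\log^3B$ complete generations. Choose $a$ with $k_a=k:=\sqrt B\log^4B$, so that $a\ge c_1k^{-\alpha}$. The number of generations is $o(\min(\sqrt k,\mu/k))$, and $k\le\mu^{3/4}/2$. By Lemma 6, the first $B$ samples all have fitness at least $ak/8\ge a$, with probability $1-o(1)$. ∎

## 5 Conclusions and Future Work

On convex quadratics, and from a sufficiently wide start, the accuracy of the Gaussian EDA is governed by the level at which the effective dimension reaches $\mu^{2/3}$. The upper and lower bounds agree up to the factors of $\ell$ in Theorems 1 and 2. The algorithm needs no knowledge of the influential subspace or of its dimension, and its population may be far smaller than $D$.

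Since only ranks are used, the results carry over to strictly increasing transformations of quadratics. They do not cover other objectives, narrow starts, elitism or variance scaling. The factors of $\ell$ leave a logarithmic gap at polynomial accuracies, and a larger one at exponentially small accuracies. It remains open whether a modified model update can make a population of size $\mu$ resolve order $\mu$ directions for every spectrum.
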